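\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bK}{\mathbf K}
\newcommand{\bX}{\mathbf X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\csp}{\operatorname{CSP}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\QCD}{\mathrm{QCD}}
\newcommand{\coNP}{\mathrm{coNP}}

\begin{document}

\title[Quasi-CD(3) has bounded width but quasi-CD(4) does not]{For $\omega$-categorical structures, quasi-CD(3) has bounded width but quasi-CD(4) does not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carvalho, Dalmau, Markovi\'c and Mar\'oti proved that finite structures preserved by three J\'onsson operations have bounded width, after Kiss and Valeriote had treated two. We show that this step from two to three cannot be made for $\omega$-categorical structures, where the identities are taken in their usual height one (quasi) form. There are homogeneous structures with four binary relations and three quasi J\'onsson polymorphisms that have unbounded width and an undecidable constraint satisfaction problem. On the other hand, every $\omega$-categorical structure with two quasi J\'onsson polymorphisms has relational width $(2,3)$.
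\end{abstract}

\maketitle

\section{Introduction}

A recurring theme in the algebraic study of constraint satisfaction is that a few identities, satisfied by the polymorphisms of a structure $\bB$, can guarantee that a given algorithm solves $\csp(\bB)$. When the algorithm is local consistency checking, $\bB$ is said to have bounded width. For finite structures the relevant identities were found in stages. Feder and Vardi \cite{FV} dealt with near-unanimity operations. Kiss and Valeriote \cite{KV} dealt with CD(3), that is, with J\'onsson chains of two ternary operations. Carvalho, Dalmau, Markovi\'c and Mar\'oti \cite{CDMM} reached CD(4), where the chain has three. Barto and Kozik then allowed chains of any length \cite{BK09} and characterized bounded width \cite{BK14}, and Barto \cite{Barto} showed that $(2,3)$-minimality always suffices. On finite domains, therefore, the length of the chain is irrelevant. The hypothesis of \cite{CDMM} that is left to examine is finiteness.

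The standard setting for infinite templates is that of $\omega$-categorical structures \cite{Book}. There one drops idempotence and uses the \emph{quasi} form of the identities, which is invariant under homomorphic equivalence. For finite structures this changes nothing, as one can pass to the core. Bodirsky and Dalmau \cite{BD} proved that a quasi near-unanimity polymorphism gives bounded width for every $\omega$-categorical template. For quasi J\'onsson chains, bounded width has been obtained for particular families. Wrona \cite{Wrona} treated directed chains over finitely bounded homogeneous symmetric binary cores with free amalgamation. Nagy, Pinsker and Wrona \cite{NPW} treated arbitrary chains over first-order expansions of $k$-neoliberal structures with finite duality. In the other direction, Bodirsky and Grohe \cite{BG} built $\omega$-categorical templates of arbitrarily high complexity, and Gillibert, Jonu\v{s}as, Kompatscher, Mottet and Pinsker \cite{GJKMP} showed that such templates can satisfy some non-trivial height one identities.

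In this paper we show that for $\omega$-categorical templates the length of the chain does matter, and that the boundary lies exactly between the theorems of \cite{KV} and \cite{CDMM}. Three quasi J\'onsson operations imply neither bounded width nor decidability. Two of them imply that $(2,3)$-minimality solves the problem, with no further assumption on the template. As far as we know, no height one condition that fails to imply a quasi near-unanimity identity was previously known to give bounded width for all $\omega$-categorical templates.

We also allow each operation of the chain to be oriented in either direction, which covers directed J\'onsson chains and Pixley chains. We determine all orientations that force relational width $(2,3)$. With two exceptions, each of the others is compatible with an undecidable CSP.

The counterexamples are structures of the kind introduced by Henson \cite{Henson71,Henson72}, and we encode languages in them in the manner of \cite{BG}. The new point is that they carry such short chains. Most of the work goes into showing that the chains cannot be shortened. The proofs in \cite{KV,CDMM} shrink the domains until they have no proper ideals, so that linked relations become products. This is not available here: the edge relation of the random graph is linked and is a single orbit, yet it is not a product. We use no ideals, and instead move a single element repeatedly so that it satisfies more and more constraints.

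\section{Preliminaries}

\subsection{Constraint satisfaction and width}

Structures are relational and at most countable. The signature is assumed finite whenever we speak of $\csp(\bB)$, the class of finite structures with a homomorphism to $\bB$, or of the width of $\bB$. We abbreviate primitive positive to pp. A structure is \emph{$\omega$-categorical} if its automorphism group has finitely many orbits on $n$-tuples for every $n$. It is \emph{homogeneous} if every isomorphism between finite substructures extends to an automorphism. A homogeneous structure with finite signature is $\omega$-categorical, and it embeds every countable structure all of whose finite substructures it embeds. See \cite{Hodges} for these facts and for Fra\"iss\'e limits.

\begin{definition}
Let $j<k$. A \emph{$(j,k)$-strategy} from a finite structure $\bA$ to $\bB$ is a nonempty set $H$ of partial homomorphisms, closed under restrictions, such that each member with at most $j$ elements in its domain extends within $H$ to each larger domain of size at most $k$. We say that $\bB$ has \emph{width $(j,k)$} if every $\bA$ admitting such a strategy is in $\csp(\bB)$. It has \emph{bounded width} if this holds for some $j$ and $k$.
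\end{definition}

For $\omega$-categorical $\bB$, bounded width implies that $\csp(\bB)$ is solved by a Datalog program, and so in polynomial time \cite{BD}.

\begin{definition}
An \emph{instance} consists of a finite set $V$ of variables and finitely many constraints $(S,R)$, with $S\subseteq V$ and $R\subseteq B^S$, such that any three variables lie in a common scope $S$. A \emph{solution} is a map $V\to B$ whose restriction to each $S$ is in the corresponding $R$. The instance is \emph{minimal} (short for $(2,3)$-minimal) if all its relations are nonempty, and $\pr_I R=\pr_I R'$ whenever $(S,R)$ and $(S',R')$ are constraints, $I\subseteq S\cap S'$ and $|I|\le2$. The structure $\bB$ has \emph{relational width $(2,3)$} if every minimal instance whose relations are pp-definable in $\bB$ has a solution.
\end{definition}

We shall use the familiar description of minimality by trees (compare \cite{FV,BD}). An \emph{unfolding} of an instance is a finite tree in which each node $\nu$ is labelled by a constraint $(S_\nu,R_\nu)$, and each edge $\mu\nu$ by a set $I\subseteq S_\mu\cap S_\nu$ with $|I|\le2$, possibly empty. A \emph{realization} is a choice of tuples $s_\nu\in R_\nu$ such that adjacent tuples agree on the label of their edge. An instance is \emph{consistent} if all its unfoldings have realizations. In a minimal instance, any tuple at any node of an unfolding extends to a realization, one edge at a time.

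A \emph{language} is a set of relations on $B$ that is closed under pp-definitions and has finitely many members of each arity. If $\bB$ is $\omega$-categorical and $P\subseteq B$ is finite, the relations pp-definable with parameters from $P$ form a language, because they are invariant under the pointwise stabilizer of $P$.

\begin{lemma}\label{l:prune}
A consistent instance with relations in a language $\cR$ can be made minimal by replacing each relation with a subset that belongs to $\cR$.
\end{lemma}

\begin{proof}
Fix a constraint $(S,R)$. For each unfolding with a root labelled by it, consider the set of tuples taken by the root in realizations. These sets are nonempty and lie in $\cR$. They are closed under intersection, since two roots can be merged. Hence there is a least one, $\hat R$.

Let $(S',R')$ be another constraint and let $I\subseteq S\cap S'$ with $|I|\le2$. Join the roots of the unfoldings that define $\hat R$ and $\hat R'$ by an edge labelled $I$. As $\hat R$ is least, $\pr_I\hat R\subseteq\pr_I\hat R'$. The reverse inclusion is symmetric.
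\end{proof}

\begin{observation}\label{o:width}
Among $\omega$-categorical structures, relational width $(2,3)$ is invariant under homomorphic equivalence. It implies width $(2,k)$ when $k\geq3$ bounds the arities of a finite signature.
\end{observation}

\begin{proof}
By Lemma~\ref{l:prune}, relational width $(2,3)$ means that every consistent instance given by pp-formulas has a solution. Realizability of an unfolding and solvability are expressed by pp-sentences, and homomorphically equivalent structures satisfy the same pp-sentences.

For the second claim, take the instance on $A$ that has, for each $S\subseteq A$ of size at most $k$, the constraint formed by all partial homomorphisms with domain $S$. A $(2,k)$-strategy realizes each unfolding node by node, and a solution is a homomorphism.
\end{proof}

\subsection{J\'onsson chains and cores}

We record the orientation of a chain by a word, as with the pattern paths of Kazda and Valeriote \cite{KazdaValeriote}.

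\begin{definition}
Let $w\in\{+,-\}^n$ with $n\ge1$. A \emph{$w$-chain} of $\bB$ consists of ternary polymorphisms $t_1,\dots,t_n$ for which there are binary operations $s_0,\dots,s_n$ and a unary operation $e$ satisfying
\[
s_0(x,y)=e(x),\qquad s_n(x,y)=e(y),\qquad t_i(x,y,x)=e(x),
\]
\[
\bigl(t_i(x,x,y),\,t_i(x,y,y)\bigr)=
\begin{cases}
\bigl(s_{i-1}(x,y),\,s_i(x,y)\bigr)&\text{if }w_i={+},\\
\bigl(s_i(x,y),\,s_{i-1}(x,y)\bigr)&\text{if }w_i={-}.
\end{cases}
\]
For $n\ge2$ we say that $\bB$ is in $\QCD(n)$ if it has a chain for the alternating word ${+}{-}{+}\cdots$ of length $n-1$.
\end{definition}

When $e$ is the identity, the identities of $\QCD(n)$ are those of CD($n$) \cite{Jonsson}. The words ${+}\cdots{+}$ and ${-}\cdots{-}$ give the quasi directed J\'onsson chains and the quasi Pixley chains of \cite{NPW}.

A $w$-chain yields a chain for the reversed word, namely $t_{n+1-i}(z,y,x)$. It also yields a chain for any word obtained by inserting a letter: the new operation is $s_i(x,z)$. In particular $\QCD(n)\subseteq\QCD(n+1)$. Chains pass to homomorphically equivalent structures by composing with the two homomorphisms.

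We need the following theorem of Bodirsky \cite{Cores}. Every $\omega$-categorical structure is homomorphically equivalent to an $\omega$-categorical \emph{model-complete core}, that is, a structure in which each endomorphism agrees on each finite set with some automorphism. In such a structure every orbit of tuples is pp-definable.

\section{Main Theorems}

In a finite core $e$ is an automorphism and can be cancelled. So the theorem of \cite{CDMM} says that every finite structure in $\QCD(4)$ has bounded width. Its proof gives width $(k-1,k)$ for any $k\ge3$ that bounds the arities. Both statements fail for $\omega$-categorical structures.

\begin{theorem}\label{t:four}
For every $L\subseteq\{0,1\}^*$ there is a homogeneous structure $\bB_L$ with four binary relations such that
\begin{enumerate}
\item $\bB_L$ is in $\QCD(4)$;
\item $\bB_L$ does not have bounded width;
\item $L$ has a polynomial-time many-one reduction to $\csp(\bB_L)$, and $\csp(\bB_L)$ is $\coNP$-hard and belongs to $\coNP^L$.
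\end{enumerate}
Moreover, for every $k\ge3$ the $K_{k+1}$-free Henson graph is in $\QCD(4)$ and does not have width $(k-1,k)$.
\end{theorem}

Thus $\csp(\bB_L)$ is $\coNP$-complete when $L$ is in P, and undecidable when $L$ is. The chain in Theorem~\ref{t:four} cannot be shortened.

\begin{theorem}\label{t:three}
Every $\omega$-categorical structure in $\QCD(3)$ has relational width $(2,3)$. If its signature is finite, with arities at most $r$, then it has width $(2,\max\{3,r\})$.
\end{theorem}

So $\QCD(n)$ implies bounded width for all $\omega$-categorical structures of finite signature if and only if $n\le3$. Theorem~\ref{t:three} also has a consequence that does not mention algorithms.

\begin{corollary}\label{c:core}
Let $\bB$ be an $\omega$-categorical model-complete core in $\QCD(3)$. The orbit of a tuple is determined by the orbits of its pairs. For $n\geq3$, a prescription of orbits for the pairs of coordinates of an $n$-tuple is realized as soon as it is realized on every three coordinates.
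\end{corollary}

In other words, such a core is first-order interdefinable with a homogeneous structure in a finite binary signature whose forbidden substructures have at most three elements.

Our last theorem treats all orientations.

\begin{theorem}\label{t:words}
Let $w$ be a nonempty word over $\{+,-\}$.
\begin{enumerate}
\item If $w$ is one of ${+}$, ${-}$, ${+}{-}$, ${-}{+}$, ${-}{-}$, then every $\omega$-categorical structure with a $w$-chain has relational width $(2,3)$.
\item For every other $w$, some homogeneous structure of finite signature has a $w$-chain and does not have relational width $(2,3)$.
\item If $w$ is not among the five words in (1), and is neither ${-}{+}{-}$ nor ${-}{-}{-}$, then every $\bB_L$ has a $w$-chain.
\end{enumerate}
\end{theorem}

Bodirsky asked whether quasi Pixley chains imply tractability or bounded width for reducts of finitely bounded homogeneous structures (Problem 35 in Section 14 of \cite{Book}; see also \cite{NPW}). Theorem~\ref{t:words} gives a positive answer for chains of at most two operations. For four or more it shows that $\omega$-categoricity alone is not enough, but it does not settle that problem. We also leave open whether ${-}{+}{-}$ or ${-}{-}{-}$ implies bounded width for $\omega$-categorical structures of finite signature. Finally, our examples concern the quasi identities, and we make no claim about infinite algebras with idempotent J\'onsson terms.

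\section{The structure of indicators}

Fix a structure $\bB$ and a word $w$ of length $n\ge2$. We use the standard indicator construction, as is done for other height one conditions in \cite{BMOOPW}. Take $n$ copies of $\bB^3$. The set $X$ consists of
\begin{itemize}
\item elements $[x]$ for $x\in B$, which form a set $D$;
\item for $0<i<n$, elements $[x,y]_i$ for $x\ne y$ in $B$, which form a set $Y_i$;
\item one element for each triple with three distinct entries in each copy.
\end{itemize}
Put $[x,y]_0=[x]$ and $[x,y]_n=[y]$. In the $i$th copy, $(x,y,x)$ \emph{represents} $[x]$, and a triple with distinct entries represents its own element. For $x\neq y$, the triples $(x,x,y)$ and $(x,y,y)$ represent $[x,y]_{i-1}$ and $[x,y]_i$, in this order if $w_i={+}$ and in the opposite order if $w_i={-}$.

The relations of the structure $\bX$ are the images of the relations of the $n$ copies. Any homomorphism $\bX\to\bB$ gives a $w$-chain of $\bB$.

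\begin{observation}\label{o:proj}
All representatives of an element $a$ in copies $1,\dots,n-1$ have the same first entry $\pi_1(a)$. All representatives of $a$ in copies $2,\dots,n$ have the same third entry $\pi_3(a)$. The maps $\pi_1$ and $\pi_3$ agree on $D$.
\end{observation}

This is immediate from the definition. A structure with binary relations is \emph{complete} if any two distinct elements are related, in some order, by one of its relations. A \emph{cut} of $w$ is an integer $c$ with $0<c<n$ such that
\[
c=1\ \Rightarrow\ w_1={+},\qquad\qquad c=n-1\ \Rightarrow\ w_n={+}.
\]
For example, $1$ is a cut of ${+}{-}{+}$, whereas ${+}{-}$ has no cut.

\begin{lemma}\label{l:cut}
If all relations of $\bB$ are binary and $w$ has a cut, then every complete substructure of $\bX$ has a homomorphism to $\bB$.
\end{lemma}

\begin{proof}
Let $c$ be a cut. Let $X'$ be the set of elements represented in copies $1,\dots,c$, and $X''$ the set of those represented in the remaining copies. Then $X'\cap X''=D\cup Y_c$. Each related pair lies within $X'$ or within $X''$, so the same is true of each complete substructure. Reversing the triples and the order of the copies interchanges the two sides. It therefore suffices to show that $\pi_1$ is a homomorphism on the substructure induced by $X'$.

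Let $(a,b)\in R^{\bX}$ with $a,b\in X'$, and suppose that this pair comes from copy $i$. If $i<n$, then $(\pi_1(a),\pi_1(b))\in R^{\bB}$ by looking at first entries. Let $i=n$, so that $a,b\in D\cup Y_c$. If $a,b\in D$, we look at third entries and use $\pi_1=\pi_3$.

Otherwise $Y_c$ is represented in copy $n$. Hence $c=n-1$ and $w_n={+}$. In this copy $[x,y]_c$ is represented only by $(x,x,y)$, and $[x]$ only by triples of the form $(x,y,x)$ or $(y,x,x)$. In each of these the value of $\pi_1$ occupies at least two of the three positions. So there is a position at which the representative of $a$ has $\pi_1(a)$ and the representative of $b$ has $\pi_1(b)$. This position gives $(\pi_1(a),\pi_1(b))\in R^{\bB}$.
\end{proof}

\section{Proof of Theorem~\ref{t:four}}

The signature consists of binary symbols $E,N_0,N_1,Z$. For a nonempty binary word $v=v_1\cdots v_m$, let $\bK_v$ be the structure on $\{0,\dots,m\}$ with
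\[
E=\{(i,j):i<j\},\qquad N_a=\{(i-1,i):v_i=a\},\qquad Z=\{(0,m)\}.
\]
A homomorphism $\bK_v\to\bK_{v'}$ sends the endpoints to the endpoints and consecutive elements to consecutive elements. Hence it is the identity, and $v=v'$.

Let $\cK$ consist of the one-element structure with just an $E$-loop, all structures $\bK_{0u}$, and the structures $\bK_{1u}$ with $u\notin L$. Call a structure \emph{$\cK$-free} if no member of $\cK$ has a homomorphism to it. Members of $\cK$ are complete, and so are their homomorphic images. So the finite $\cK$-free structures are closed under substructures, disjoint unions and free amalgams. Let $\bB_L$ be their Fra\"iss\'e limit. Then $\csp(\bB_L)$ is the class of finite $\cK$-free structures.

(1) Let $w$ be any word with a cut, and let $\bX$ be the indicator of $\bB_L$ for $w$. If a member of $\cK$ mapped to $\bX$, its image would be complete and would map to $\bB_L$ by Lemma~\ref{l:cut}. This is impossible. So $\bX$ is countable and $\cK$-free, it embeds in $\bB_L$, and $\bB_L$ has a $w$-chain. Take $w={+}{-}{+}$.

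(2) Given $k\geq1$, let $\bA=\bK_{0^k}$. It has $k+1$ elements and no homomorphism to $\bB_L$, while all its proper substructures are $\cK$-free. Let $H$ be the set of all embeddings of proper substructures of $\bA$ into $\bB_L$. By homogeneity, each member of $H$ extends within $H$ to each larger domain of size at most $k$. So $H$ is a $(j,k)$-strategy for all $j<k$.

(3) We have $\bK_{1u}\in\csp(\bB_L)$ if and only if $u\in L$, which is the required reduction. A homomorphism from $\bK_v$ to a structure without $E$-loops is injective. Hence, if $\bA\notin\csp(\bB_L)$, this is witnessed either by an $E$-loop or by a word $v$ shorter than $|A|$ together with a homomorphism $\bK_v\to\bA$. One query to $L$ checks that $\bK_v\in\cK$. So $\csp(\bB_L)\in\coNP^L$.

For hardness, take a loopless graph $G$ and $m\ge1$. Define $\bA$ on $V(G)\times\{0,\dots,m\}$ by letting $E$ consist of the pairs $((a,i),(b,j))$ with $i<j$ and $a$ adjacent to $b$. Let $N_0$ consist of those with $j=i+1$, let $Z$ consist of those with $(i,j)=(0,m)$, and let $N_1$ be empty. The only member of $\cK$ that can map to $\bA$ is $\bK_{0^m}$, and it does so exactly when $G$ has a clique of size $m+1$.

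Finally, let $\bB$ be the $K_{k+1}$-free Henson graph. Its indicator for a word with a cut is symmetric, and by Lemma~\ref{l:cut} it contains no loop and no $K_{k+1}$. So it embeds in $\bB$. The argument of (2), with $\bA=K_{k+1}$, shows that $\bB$ does not have width $(k-1,k)$. \qed

\section{The structure of linked relations}

In this section and the next, $\bB$ is an $\omega$-categorical model-complete core in $\QCD(3)$. We let $\cR$ denote a language all of whose members are pp-definable in $\bB$ with parameters from some finite set $P$.

Let $F\subseteq B$ be finite. There is an automorphism $\alpha$ such that $\alpha e$ is the identity on $F\cup P$. The polymorphisms $p=\alpha t_1$ and $q=\alpha t_2$ fix the parameters, so they preserve every relation in $\cR$. They satisfy
\begin{equation}\label{e:local}
\begin{aligned}
&p(x,x,y)=p(x,y,x)=q(x,y,x)=q(y,y,x)=x&&(x\in F,\ y\in B),\\
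&p(x,y,y)=q(x,y,y)&&(x,y\in B).
\end{aligned}
\end{equation}
The pair $p,q$ depends on $F$, and the elements that it produces need not lie in $F$. For this reason we shall keep track of $F$ throughout.

Fix a nonempty unary relation $A\in\cR$. We consider relations $Q\subseteq A\times B^J$ in $\cR$, with $J$ finite, and give the first coordinate the index $0$.

\begin{definition}
Let $\theta_Q$ be the set of pairs $(z,z')$ such that $(z,y),(z',y)\in Q$ for some $y\in B^J$. We call $Q$ \emph{linked} if $\pr_0Q=A$ and the transitive closure of $\theta_Q$ is $A^2$.

For $z,z'\in A$ and a finite $F\subseteq B$, write $z\preceq_F z'$ if $(z,y)\in Q$ implies $(z',y)\in Q$ for every linked $Q\in\cR$ and every tuple $y$ with entries in $F$.
\end{definition}

The relation $\preceq_F$ is reflexive and transitive, and it shrinks as $F$ grows. A relation in $\cR$ between a linked relation and $A\times B^J$ is linked. The first lemma is J\'onsson's distributivity argument \cite{Jonsson}, which needs only the local identities \eqref{e:local}.

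\begin{lemma}\label{l:dist}
Let $Q\in\cR$ and $\pr_0Q=A$. If $\pr_{0,j}Q$ is linked for every $j\in J$, then $Q$ is linked.
\end{lemma}

\begin{proof}
This is clear for $|J|\le1$. Otherwise split $J$ into nonempty parts $J_1$ and $J_2$. Let $\eta_0,\eta_1,\eta_2$ be the equivalence relations on $Q$ of agreement on $0$, on $J_1$ and on $J_2$. By induction, $\eta_0\vee\eta_1=\eta_0\vee\eta_2=Q^2$. We must show that $\Lambda=\eta_0\vee(\eta_1\cap\eta_2)$ equals $Q^2$, and for this it is enough that $\eta_1\subseteq\Lambda$.

Let $(a,b)\in\eta_1$. Choose $a=c_0,c_1,\dots,c_m=b$ in $Q$ with each consecutive pair in $\eta_0$ or $\eta_2$. Take $p,q$ for the set of entries of $a$ and $b$. The tuples $p(a,c_i,b)\in Q$ all agree on $J_1$, and consecutive ones also agree on $0$ or on $J_2$. So they lie in one $\Lambda$-class. The same holds for the tuples $q(a,c_i,b)$. Therefore
\[
a=p(a,a,b)\mathrel\Lambda p(a,b,b)=q(a,b,b)\mathrel\Lambda q(a,a,b)=b.\qedhere
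\]
\end{proof}

The next lemma combines the computations in Lemmas 3.5 and 3.8 of \cite{KV} with the iteration of J\'onsson terms in Section 4 of \cite{CDMM}.

\begin{lemma}\label{l:move}
For every finite $F\subseteq B$ there is a ternary operation $g$ preserving $\cR$ such that
\begin{enumerate}
\item $g(x,x,y)=g(x,y,x)=x$ for all $x\in F$ and $y\in B$;
\item $z\preceq_F g(u,z,z)$ for all $z\in A\cap F$ and $u\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $p,q$ for $F$, and let $N$ be the number of binary relations in $\cR$. Define $g_0(x,y,z)=x$ and $g_{i+1}(x,y,z)=p(g_i(x,y,z),y,z)$, and put $g=g_N$. Statement (1) follows by induction on $i$.

For (2), let $Q\in\cR$ be linked and $\theta=\theta_Q$. The powers $\theta\subseteq\theta^2\subseteq\cdots$ belong to $\cR$, so $\theta^N=A^2$. Put $u_i=g_i(u,z,z)$. Then $(u_0,z)\in\theta^N$ and $u_{i+1}=q(u_i,z,z)$.

Suppose that $(u_i,z)\in\theta^{m+1}$ with $m\ge1$. Choose $v$ with $(u_i,v)\in\theta^m$ and $(v,z)\in\theta$. Applying $q$ to $(u_i,v),(z,v),(z,z)\in\theta^m$ gives $(u_{i+1},z)\in\theta^m$. It follows that $(u_{N-1},z)\in\theta$, say $(u_{N-1},y'),(z,y')\in Q$. Now let $(z,y)\in Q$, where $y$ has entries in $F$. Applying $q$ to $(u_{N-1},y')$, $(z,y')$ and $(z,y)$ gives $(u_N,y)\in Q$.
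\end{proof}

The following lemma replaces the description of linked relations as products. It says that a tuple whose first entry fits each of the other entries separately can be repaired by moving the first entry.

\begin{lemma}\label{l:repair}
Let $Q\in\cR$, with $\pr_0Q=A$ and $\pr_{0,j}Q$ linked for all $j\in J$. Let $y\in\pr_JQ$ and $z\in A$ satisfy $(z,y_j)\in\pr_{0,j}Q$ for all $j\in J$. Then for every finite $F$ there is $z^*\succeq_F z$ with $(z^*,y)\in Q$.
\end{lemma}

\begin{proof}
We may assume that $F$ contains the entries of $y$, and we use induction on $|J|$. If $|J|\le1$, take $z^*=z$. Otherwise choose distinct $i,j\in J$. Let $Q_i$ and $Q_j$ be the projections of $Q$ that omit $i$ and $j$, respectively.

By induction there is $z_1\succeq_Fz$ with $(z_1,y|_{J\setminus\{i\}})\in Q_i$. Since the binary projections are linked, $z_1$ still satisfies the hypothesis on $z$. So there is $z_2\succeq_Fz_1$ with $(z_2,y|_{J\setminus\{j\}})\in Q_j$. The relation $Q_i$ is linked by Lemma~\ref{l:dist}, and hence $(z_2,y|_{J\setminus\{i\}})\in Q_i$ as well.

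Thus $Q$ contains tuples $(u,y)$, $(z_2,y')$ and $(z_2,y'')$, where $y'$ differs from $y$ at most in coordinate $i$, and $y''$ at most in coordinate $j$. Apply to them the operation $g$ of Lemma~\ref{l:move} for the set $F\cup\{z_2\}$. The result is $(z^*,y)\in Q$, with $z^*=g(u,z_2,z_2)\succeq_Fz_2\succeq_F z$.
\end{proof}

\section{Proof of Theorem~\ref{t:three}}

Consider a minimal instance with relations in $\cR$. For variables $x$ and $y$, let $A_x$ and $H_{xy}$ be the common projections of the constraints onto $x$ and onto $(x,y)$. In particular $H_{xx}$ is equality on $A_x$.

Suppose that $|A_o|>1$ for some variable $o$, and put $A=A_o$. Let $\vartheta$ be maximal among the equivalence relations on $A$ that belong to $\cR$ and differ from $A^2$. Our aim is to confine $o$ to one class of $\vartheta$. For each variable $x$ define
\[
E_x=\{(z,b):\ (z',b)\in H_{ox}\text{ for some }z'\mathrel\vartheta z\}.
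\]
Its projections are $A$ and $A_x$. Since $o,x,y$ lie in a common scope, we have:
\begin{itemize}
\item[(T1)] if $(z,b)\in E_x$, there is $c$ with $(b,c)\in H_{xy}$ and $(z,c)\in E_y$;
\item[(T2)] if $(b,c)\in H_{xy}$, there is $z$ with $(z,b)\in E_x$ and $(z,c)\in E_y$.
\end{itemize}

The transitive closure of $\theta_{E_x}$ is a power of $\theta_{E_x}$, so it belongs to $\cR$. It contains $\vartheta$, and hence equals $A^2$ or $\vartheta$. As in Section 5 of \cite{CDMM}, we separate the two cases. Let $M$ be the set of variables for which it equals $\vartheta$. For $x\notin M$ the relation $E_x$ is linked. For $x\in M$ there is a map $f_x:A_x\to A/\vartheta$ such that $(z,b)\in E_x$ if and only if $z\in f_x(b)$. Note that $o\in M$ and $f_o(b)=b/\vartheta$.

From (T1) and (T2) we obtain, for $x\in M$ and any variable $y$,
\begin{equation}\label{e:E}
E_y=\{(z,c):\ z\in f_x(b)\text{ for some }b\text{ with }(b,c)\in H_{xy}\}.
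\end{equation}
In particular, if $x,y\in M$ and $(b,c)\in H_{xy}$, then $f_x(b)=f_y(c)$.

\begin{lemma}\label{l:apex}
For every unfolding there are a realization $(s_\nu)$ and an element $z\in A$ such that $z\in f_x(s_\nu(x))$ for all nodes $\nu$ and all $x\in S_\nu\cap M$.
\end{lemma}

\begin{proof}
Delete the edges whose labels are disjoint from $M$, and call the remaining components \emph{blocks}. A block is \emph{free} if it is a single node whose scope is disjoint from $M$. Otherwise it is \emph{bound}, and then the scope of each of its nodes meets $M$. In a realization of a bound block all the classes $f_x(s_\nu(x))$ with $x\in S_\nu\cap M$ coincide, by the remark after \eqref{e:E}. We call this common value the class of the realization.

For a block $K$ let $J_K=\{(\nu,y):\nu\in K,\ y\in S_\nu\setminus M\}$. The \emph{trace} of a realization of $K$ is the tuple $t\in B^{J_K}$ given by $t(\nu,y)=s_\nu(y)$. We define a relation $Q_K\subseteq A\times B^{J_K}$ in $\cR$.
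\begin{itemize}
\item If $K$ is bound, $(z,t)\in Q_K$ means that $t$ is the trace of a realization of $K$ whose class contains $z$.
\item If $K=\{\nu\}$ is free, $(z,t)\in Q_K$ means that $t\in R_\nu$ and $(z,t(y))\in E_y$ for all $y\in S_\nu$. Here we identify $J_K$ with $S_\nu$.
\end{itemize}
Suppose that $K$ is bound. Every tuple at a node extends to a realization of $K$. So $\pr_0Q_K=A$, and by \eqref{e:E} the projection of $Q_K$ onto $0$ and $(\nu,y)$ is $E_y$. By Lemma~\ref{l:dist}, $Q_K$ is linked.

We claim that every block $K$ has the following two properties.
\begin{itemize}
\item[(a)] Let $(z,t)\in Q_K$. Then $(z,t(\nu,y))\in E_y$ for all $(\nu,y)\in J_K$. If $F$ contains the entries of $t$ and $z'\succeq_Fz$, then $(z',t)\in Q_K$.
\item[(b)] Let $\nu\in K$, $I\subseteq S_\nu\setminus M$ and $b\in\pr_IR_\nu$. Let $z\in A$ satisfy $(z,b(y))\in E_y$ for all $y\in I$. Then for every finite $F$ there is $(z^*,t)\in Q_K$ with $z^*\succeq_Fz$ and $t(\nu,y)=b(y)$ for all $y\in I$.
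\end{itemize}
Property (a) holds for bound blocks by what we have just shown, and for free blocks because each $E_y$ with $y\notin M$ is linked. For a bound block, (b) is Lemma~\ref{l:repair} applied to the projection of $Q_K$ onto $0$ and $\{\nu\}\times I$.

For a free block we prove (b) by extending $b$ one variable at a time. Suppose that $I\subseteq J\subsetneq S_\nu$, that $t\in\pr_JR_\nu$ extends $b$, and that $z'\succeq_Fz$ satisfies $(z',t(y))\in E_y$ for all $y\in J$. Choose $v\in S_\nu\setminus J$ and put
\[
Q=\{(u,s|_J):\ s\in R_\nu,\ (u,s(v))\in E_v\}.
\]
Then $\pr_0Q=A$ and $\pr_JQ=\pr_JR_\nu$. For $y\in J$, (T1) and the equality $\pr_{y,v}R_\nu=H_{yv}$ show that $\pr_{0,y}Q$ contains $E_y$, so it is linked. Apply Lemma~\ref{l:repair}, with $F$ enlarged by the entries of $t$. We get $z''\succeq_F z'$ and an extension $s\in R_\nu$ of $t$ with $(z'',s(v))\in E_v$. The conditions $(z'',t(y))\in E_y$ for $y\in J$ persist, since these relations are linked. So we can pass from $J$ to $J\cup\{v\}$, and (b) follows.

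Now list the blocks as $K_1,\dots,K_m$, so that each block after the first is joined by a deleted edge to exactly one earlier block. We construct, by induction on $i$, an element $z$ and tuples $t_1,\dots,t_i$ that agree along the deleted edges between their blocks and satisfy $(z,t_j)\in Q_{K_j}$ for all $j\le i$. For $i=1$ use (b) with $I=\emptyset$.

Let $\mu\nu$ be the deleted edge joining $\mu\in K_j$, $j\le i$, to $\nu\in K_{i+1}$. Let $I$ be its label, and put $b(y)=t_j(\mu,y)$ for $y\in I$. By minimality $b\in\pr_IR_\nu$, and by (a) we have $(z,b(y))\in E_y$ for $y\in I$. Apply (b), with $F$ the set of all entries of $t_1,\dots,t_i$. This gives $t_{i+1}$ and $z^*\succeq_Fz$. By (a), $z^*$ can replace $z$ in all the earlier blocks.

At the end, choose for each bound block $K_j$ a realization witnessing $(z,t_j)\in Q_{K_j}$. The labels of the deleted edges avoid $M$. Hence these realizations, together with the tuples $t_j$ of the free blocks, form the required realization of the unfolding.
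\end{proof}

\begin{lemma}\label{l:class}
There is a class $C$ of $\vartheta$ such that the instance remains consistent when every relation with $o$ in its scope is restricted to the tuples $s$ with $s(o)\in C$.
\end{lemma}

\begin{proof}
For an unfolding $T$, let $Z(T)$ be the set of all $z\in A$ for which $T$ has a realization with $s_\nu(o)\mathrel\vartheta z$ whenever $o\in S_\nu$. This set belongs to $\cR$, and it is nonempty by Lemma~\ref{l:apex}. Joining $T$ and $T'$ by an edge with empty label gives an unfolding whose set is $Z(T)\cap Z(T')$. As $\cR$ has finitely many unary members, some $z$ lies in every $Z(T)$. Take $C=z/\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:three}]
By Observation~\ref{o:width} it suffices to show that a model-complete core $\bB$ in $\QCD(3)$ has relational width $(2,3)$. Take a minimal instance with relations in a language $\cR$ as above; initially $\cR$ consists of the pp-definable relations and $P$ is empty.

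If $|A_o|>1$, choose $\vartheta$ and apply Lemma~\ref{l:class}. The class $C$ is pp-definable from $\vartheta$ and one of its own elements. So the language generated by $\cR$ and $C$ is again of the permitted kind, with one more parameter. By Lemma~\ref{l:prune} we obtain a minimal instance over this language, with smaller relations and with the domain of $o$ contained in $C$.

We claim that after finitely many such steps with the same $o$, its domain is a singleton. This needs an argument, because new parameters create new definable relations. Suppose that we start from $\cR_0$, with parameter set $P_0$, and perform $m$ steps. In step $i$ we choose a class $C_i$ of some $\vartheta_i\in\cR_{i-1}$, and $\cR_i$ is generated by $\cR_{i-1}$ and $C_i$. We have $C_1\supsetneq\dots\supsetneq C_m$.

Choose $c\in C_m$, and let $G$ be the group of automorphisms that fix $P_0\cup\{c\}$ pointwise. Then $G$ preserves every relation in $\cR_0$. If it preserves those in $\cR_{i-1}$, then it preserves $C_i=c/\vartheta_i$, and hence those in $\cR_i$. So each $C_i$ is a union of $G$-orbits. Therefore $m$ is at most the number of orbits of the automorphism group of $\bB$ on tuples of length $|P_0|+2$. This bound does not depend on $c$, and the claim follows.

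Treating the variables in turn, we reach a minimal instance in which every $A_x$ is a singleton. Its relations are nonempty subsets of the original ones. So sending each $x$ to the element of $A_x$ solves the original instance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:core}]
Orbits are pp-definable in $\bB$. Suppose that two tuples have the same orbits of pairs. Their two orbits, imposed on the same variables, form a minimal instance. A solution lies in both orbits, so they are equal. For the second statement, impose on every three variables the orbit of a triple that realizes the prescription. This instance is minimal, and a solution is the required tuple.
\end{proof}

\section{Proof of Theorem~\ref{t:words}}

(1) By Theorem~\ref{t:three} it is enough to produce a $({+}{-})$-chain. For ${+}$ and ${-}$ we insert a letter, and for ${-}{+}$ we reverse the chain. For ${-}{-}$ we use the usual argument for $3$-permutability \cite{HM}, arranged so that it does not need idempotence. We are given
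\[
t_1(x,y,y)=e(x),\qquad t_1(x,x,y)=s_1(x,y)=t_2(x,y,y),\qquad t_2(x,x,y)=e(y).
\]
Define
\begin{align*}
p(x,y,z)&=t_1\bigl(e(x),\,t_1(x,y,z),\,s_1(x,z)\bigr),\\
q(x,y,z)&=t_2\bigl(t_1(x,y,z),\,s_1(x,z),\,t_2(x,y,z)\bigr).
\end{align*}
Then $p(x,x,y)$, $p(x,y,x)$, $q(x,y,x)$ and $q(y,y,x)$ all equal $e(e(x))$. Both $p(x,y,y)$ and $q(x,y,y)$ equal $s_1(e(x),s_1(x,y))$. So $p,q$ is a $({+}{-})$-chain.

(3) The word ${+}{+}$ has the cut $1$. A word of length three has a cut if it begins or ends with ${+}$, and every longer word has the cut $2$. These are exactly the words in (3). In the proof of Theorem~\ref{t:four} we showed that $\bB_L$ has a $w$-chain whenever $w$ has a cut.

(2) For the words in (3) we can use $\bB_L$, by Theorem~\ref{t:four} and Observation~\ref{o:width}. The two remaining words have length three. Let $\bB$ be the Fra\"iss\'e limit of all finite structures with two disjoint ternary relations $R$ and $R'$. All binary projections of $R$ and $R'$ equal $B^2$. So imposing both relations on the same three variables gives a minimal instance without a solution.

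Let $\bX$ be the indicator of $\bB$ for a word of length three. Suppose that some triple of elements of $X$ lies in both relations, coming from copy $i$ for $R$ and from copy $j$ for $R'$. If $i,j\le2$, its image under $\pi_1$ lies in both relations of $\bB$. If $i,j\ge2$, so does its image under $\pi_3$. If $\{i,j\}=\{1,3\}$, its entries belong to $D$, where $\pi_1=\pi_3$, and again the image lies in both relations. Each case is impossible. Hence $R^{\bX}$ and $R'^{\bX}$ are disjoint, $\bX$ embeds in $\bB$, and $\bB$ has the required chain. \qed

\end{document}
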